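\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbb I[#1]}
\newcommand{\vv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\rr}{\mathbf r}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\CR}{\mathsf{CR}}

\title{The Optimal Competitive Ratio for Budgeted Bidding\\ in Discriminatory Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder takes part in $T$ multi-unit discriminatory (pay-as-bid) auctions against adversarial competing bids. It demands up to $M$ units per round, never overbids, has budget $\rho MT$, and earns value minus $\alpha$ times payment. Golrezaei and Sahoo (2026) obtain competitive ratio $1/\rho$ against the best stationary policy. We show that this ratio can be improved exponentially for every $\alpha<1$, and we determine the best constant. It is the value $C^*$ of an explicit optimization problem over increasing sequences. It equals $1/\rho$ at $\alpha=1$, and it is $\ln\frac{1}{(1-\alpha)\rho}+O(1)$ as $\rho\to0$ for fixed $\alpha<1$. For all $\alpha\in[0,1]$ and $\rho\le1/7$, the optimal ratio is exactly $C^*$ against benchmarks that may change policy once, or any fixed positive number of times. Against stationary policies it lies between $(1-\rho)C^*$ and $C^*$. The ratio is attained in polynomial time, even with bandit feedback and an unknown valuation distribution. In second-price auctions, $C^*$ is the exact ratio against the offline optimum for all $\alpha$ and $\rho$.
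\end{abstract}

\section{Introduction}

In a discriminatory, or pay-as-bid (PAB), auction, identical units go to the highest bids and every winning bid is paid in full. A bidder who enters many such auctions with one budget has two tasks. It must learn how far to shade a vector of bids, and it must decide how much money to hold back in case prices fall.

When competing bids are adversarial, the second task makes vanishing regret impossible. The basic question is then what fraction of the hindsight optimum can be secured. \citet{GS26} secure a $\rho$ fraction, where $\rho$ is the budget per round and per unit of demand. The same factor appears throughout the literature on pacing, and \citet{BG19} showed that it is optimal for profit maximizers in second-price auctions. It is weakest when budgets matter most: a bidder who can afford one thousandth of the supply at the top price is promised one thousandth of the optimum.

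The model of Golrezaei and Sahoo has two features that their factor does not use. Payments are weighted by a cost of capital $\alpha\in[0,1]$, and bids obey a cumulative no-overbidding (NOB) rule. Together these imply that every dollar spent returns at least $1-\alpha$ in utility. We determine what this is worth.

\subsection{Our Contributions}

\textbf{The Optimal Ratio.} We define a constant $C^*=C^*(\alpha,\rho)$ and show that, for $\rho\le1/7$, it is the exact competitive ratio against benchmarks with one or more policy changes. For the stationary benchmark it is exact up to a factor $1-\rho$, which is an additive gap of at most one (Theorem~\ref{thm:main}). It satisfies
\[
C^*\le\min\Big\{\frac1\rho,\ 1+\ln\frac1{(1-\alpha)\rho}\Big\},
\]
and this bound has the right order for all parameters. For a value maximizer ($\alpha=0$) with $\rho=10^{-3}$, the guaranteed fraction rises from $0.1\%$ to more than $12\%$.

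\textbf{Algorithm.} The usual dual update steers spending toward $\rho M$ per round. Ours builds a virtual knapsack instance out of its own past multipliers and steers spending toward what is needed to keep up with that instance. This requires no observation of competing bids. Combined with a primal learner for suitably clipped bids, it attains $C^*$ in all three feedback models of Golrezaei and Sahoo, with smaller additive losses (Theorem~\ref{thm:upper} and Table~\ref{tab}).

\textbf{Lower Bound.} The matching lower bound holds for every $M$, with one known valuation vector, even if the bidder sees each round's competing bids before acting (Theorem~\ref{thm:lower}). The two arguments also extend the theorem of Balseiro and Gur to every $\alpha\in[0,1]$ (Theorem~\ref{thm:spa}).

\begin{table}[h]
\centering\small
\caption{Guarantees against the stationary benchmark for $\rho\le1/7$. Logarithms and lower-order terms are omitted. Each of our losses has a further term $M\sqrt{T/\rho}$.}\label{tab}
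\begin{tabular}{lll}
\toprule
& \citet{GS26} & This paper\\
\midrule
Competitive ratio & $1/\rho$ & $C^*$\\
Lower bound on the ratio & -- & $(1-\rho)C^*$\\
Loss, full information & $M^{3/2}\sqrt T/\rho$ & $M^{3/2}\sqrt T$\\
Loss, bandit, known distribution & $M^2\epsilon^{-3/2}\sqrt T/\rho$ & $M^{3/2}\epsilon^{-1/2}\sqrt T$\\
Loss, bandit, unknown distribution & $M^2\epsilon^{-1}T^{2/3}/\rho$ & $M^{4/3}\epsilon^{-2/3}T^{2/3}$\\
Overbidding & in exploration rounds & never\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\textbf{Bidding and Learning with Budgets.} The factor $\rho$ was extended to general allocation problems by \citet{BLM23} and to first-price auctions by \citet{CCK22}. For adversarial bandits with knapsacks, \citet{ISSS22} and \citet{KS20} obtain ratios of order $\log T$, which diverge with the horizon. Stronger guarantees are known for nearly stationary environments \citep{FT23} and for benchmarks that follow a spending schedule \citep{BLMSX26}. We restrict neither the competing bids nor the timing of the benchmark's spending.

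\textbf{Online Knapsack and One-Way Trading.} If items are seen before they are bought and their utility per dollar lies in a known interval $[r_{\min},r_{\max}]$, the optimal ratio is $1+\ln(r_{\max}/r_{\min})$ \citep{ZCL08}. That paper, which treats second-price bidding, is the closest precedent for the logarithm in our bound. The function $G$ below is the ratio of \citet{BQ09} for a fixed list of fares. Spending just enough to keep up with the running offline optimum is an idea of \citet{EFKT01} and \citet{Lin19}, and our unit-by-unit accounting resembles that of \citet{MST21}. \citet{Wang25} treat a known horizon with a fixed rate limit and a known price range. In our problem utility per dollar has no upper bound. The adversary is limited by time, because cheap units absorb money slowly. Moreover, the bidder must commit to a payment before seeing the price.

\textbf{Cross Learning.} Our primal learner uses the directed acyclic graph (DAG) of \citet{GS26}, weight pushing \citep{TW03}, fixed share \citep{HW98}, implicit exploration \citep{Neu15}, and cross learning between valuations \citep{BGMMS19}. Without budgets, $\sqrt T$ regret under an unknown context distribution is known in related models \citep{SZ23,EMOW25}. We do not claim that our additive losses are optimal.

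\section{Model}

\textbf{Notations.} Let $[m]=\{1,\dots,m\}$, $x^+=\max\{x,0\}$ and $a=1-\alpha$. The symbol $\lesssim$ hides absolute constants.

\subsection{Pay-as-Bid Auctions}

We use the model of \citet{GS26}. For $\epsilon\in(0,1]$, let $\mathcal P=\{0,\epsilon,2\epsilon,\dots\}\cap[0,1]$ and $n=|\mathcal P|$. A valuation $\vv\in[0,1]^M$ and a bid $\bb\in\mathcal P^M$ are both nonincreasing vectors.

The competing bids and the tie-breaking rule in round $t$ determine thresholds $d^t_1\le\dots\le d^t_M$ in $\mathcal P\cup\{\infty\}$. Unit $j$ is won exactly when $b_j\ge d^t_j$, so the units won form a prefix $J$ of $[M]$. The value, payment and utility are
\[
V=\sum_{j\in J}v_j,\qquad P=\sum_{j\in J}b_j,\qquad U=V-\alpha P.
\]
The set $\mathcal B_\vv$ of NOB bids consists of those with $\sum_{j\le\ell}b_j\le\sum_{j\le\ell}v_j$ for all $\ell\in[M]$. Such bids have $P\le V\le M$, and hence $U\ge aP$.

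\subsection{Problem Statement}

The adversary fixes all thresholds in advance. In round $t\in[T]$ the bidder sees $\vv^t$, drawn independently from a distribution $\mathcal D$ of arbitrary support. It submits a bid in $\mathcal B_{\vv^t}$, with outcome $(V_t,P_t,U_t)$. It then observes the thresholds (\emph{full information}) or only its allocation (\emph{bandit feedback}). It must satisfy $\sum_tP_t\le B=\rho MT$ surely, where $\rho\in(0,1)$. Write $\ALG=\sum_tU_t$.

\textbf{Baseline.} A policy is a measurable map $\pi$ with $\pi(\vv)\in\mathcal B_\vv$. Let $\OPT_S$ be the supremum of expected total utility over policy sequences $\pi_1,\dots,\pi_T$ with at most $S$ changes and expected total payment at most $B$. Thus $\OPT_0$ is the stationary benchmark of Golrezaei and Sahoo. All our bounds also hold if the benchmark must meet the budget almost surely.

\textbf{Performance Metric.} A ratio $\gamma>0$ is \emph{attainable} if, for every $M$, $\epsilon$ and $\mathcal D$, some algorithm has $\E[\ALG]\ge\OPT_S/\gamma-o(T)$ uniformly over the competing bids. Let $\CR_S(\alpha,\rho)$ be the infimum of attainable ratios. Sublinear $\rho$-approximate regret is the statement that $1/\rho$ is attainable for $S=0$.

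\section{The Optimal Ratio}

Call utility per dollar \emph{density}. A unit of value one has density $r$ when its price is $1/(r+\alpha)$. Spending the whole budget at that price takes $\rho T(r+\alpha)$ rounds. An adversary who offers a succession of better densities must fit all of them into $T$ rounds.

\begin{definition}
A \emph{chain} is a finite, possibly empty, sequence $\rr=(r_1\le\dots\le r_m)$ of positive numbers that are at least $a$. With $r_0=0$, its \emph{gain} and \emph{duration} are
\[
G(\rr)=\sum_{i=1}^m\Big(1-\frac{r_{i-1}}{r_i}\Big),\qquad D(\rr)=\sum_{i=1}^m(r_i+\alpha).
\]
Taking the supremum over finitely supported random chains, define
\[
C(H)=\sup\big\{\E[G(\rr)]:\ \E[D(\rr)]\le H\big\},\qquad C^*=C(1/\rho).
\]
\end{definition}

The function $C$ is concave and nondecreasing, and $C(0)=0$.

\begin{example}\label{ex}
For $\alpha<1$, the prices $1,\frac12,\frac14$ give the chain $(1-\alpha,2-\alpha,4-\alpha)$. Its duration is $7$ and its gain is $1+\frac1{2-\alpha}+\frac2{4-\alpha}\ge2$.
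\end{example}

\begin{proposition}\label{prop:size}
We have $1\le C^*\le1/\rho$, with $C^*=1/\rho$ if $\alpha=1$ and $C^*\ge2$ if $\rho\le1/7$. If $\alpha<1$, then
\[
\ln\frac1{a\rho}-\frac72-4\rho\ln^2\frac1a\ \le\ C^*\ \le\ 1+\ln\frac1{a\rho},
\]
where the left inequality is for $\rho\le1/7$. Also $C^*=\Theta(\min\{1/\rho,\,1+\ln\frac1{a\rho}\})$, with absolute constants.
\end{proposition}

Our main result follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1]$ and suppose $C^*\ge2$, as holds for all $\rho\le1/7$. Under either feedback model, with $\mathcal D$ known or unknown,
\[
\CR_S(\alpha,\rho)=C^*\quad\text{for every }S\ge1,\qquad\text{and}\qquad(1-\rho)C^*\le\CR_0(\alpha,\rho)\le C^*.
\]
\end{theorem}

The upper bound uses $C^*$ through one property of fractional knapsacks. Given items with densities $r_t$ and sizes $g_t\ge0$, let
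\begin{equation}\label{eq:K}
K_t=\max\Big\{\sum_{s\le t}r_sy_s:\ 0\le y_s\le g_s,\ \sum_{s\le t}y_s\le B\Big\},\qquad K_0=0.
\end{equation}
Earning the increment $K_t-K_{t-1}\in[0,r_tg_t]$ at density $r_t$ costs $(K_t-K_{t-1})/r_t$ dollars. The next lemma bounds the total of these costs.

\begin{lemma}\label{lem:knap}
Suppose that $r_t\ge a$ and $r_t>0$ whenever $g_t>0$, and that $\sum_tg_t(r_t+\alpha)\le B/\rho$. Then
\[
\sum_{t:\,g_t>0}\frac{K_t-K_{t-1}}{r_t}\le C^*B.
\]
\end{lemma}

\section{Online Setting}

\textbf{Overview of the Algorithm.} A dual rule produces two multipliers in each round. Each multiplier $\mu$ has its own copy of a primal learner, which tries to maximize $U-\mu P$. A fair coin decides which copy bids. Throughout, let
\[
\eta=\sqrt{\ln(5T)/(\rho T)}.
\]
We assume $\eta\le1/2$. Otherwise, bidding zero already satisfies the guarantees below.

\subsection{Dual Update}

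Fix $\kappa\ge C^*/(1-\eta)$. We keep a virtual queue $Q_t$ with $Q_1=0$, and price it exponentially, as in \citet{SV24}. Set
\begin{equation}\label{eq:dual}
\lambda_t=e^{\eta Q_t}-1,\qquad r_t=\max\{\lambda_t,a\},\qquad x_t=r_t+\alpha,\qquad g_t=\frac M{x_t}\,\ind{Q_t\ge1}.
\end{equation}
Add a virtual item of density $r_t$ and size $g_t$ to the knapsack \eqref{eq:K}. The spending target and the queue update are
\begin{equation}\label{eq:queue}
\sigma_t=\frac{K_t-K_{t-1}}{\kappa r_t}\quad(\sigma_t=0\text{ if }g_t=0),\qquad Q_{t+1}=Q_t+\frac{P_t-\sigma_t}M.
\end{equation}
The two multipliers are $\mu^1_t=\lambda_t$ and $\mu^2_t=r_t$. Both satisfy $\max\{1,\alpha+\mu^k_t\}=x_t$.

\begin{lemma}\label{lem:pace}
Suppose $0\le P_t\le M/x_t$ in every round. Then the following hold deterministically.
\begin{enumerate}
\item $Q_t\ge0$ for all $t$, and $\sum_tP_t\le B$.
\item For any $y_t\in[0,M/x_t]$ with $\sum_ty_t\le B$, there is $k\in\{1,2\}$ such that
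\[
\sum_t\mu^k_tP_t\ \ge\ \frac1\kappa\sum_t\mu^k_ty_t-4\eta MT.
\]
\end{enumerate}
\end{lemma}

The proof uses $k=2$ if the virtual knapsack eventually overflows and $k=1$ otherwise. The bidder cannot know in advance which will happen, so it runs two learners.

\subsection{Primal Update}

To apply Lemma~\ref{lem:pace}, we must account for the benchmark's utility while charging it at most $M/x_t$ dollars in round $t$. We do this by clipping bids. For $\mu\ge0$ and $\bb\in\mathcal B_\vv$, define the \emph{clipped bid} $\bb^\mu$ and the \emph{surplus} $s^\mu_t$ by
\[
b^\mu_j=\max\{p\in\mathcal P:p\le b_j,\ (\alpha+\mu)p\le v_j\},\qquad
s^\mu_t(\vv,\bb)=\sum_{j=1}^M\big(v_j-(\alpha+\mu)b_j\big)^+\ind{b_j\ge d^t_j}.
\]

\begin{lemma}\label{lem:clip}
Let $\bb\in\mathcal B_\vv$, $\mu\ge0$ and $x=\max\{1,\alpha+\mu\}$.
\begin{enumerate}
\item $\bb^\mu\in\mathcal B_\vv$, and its outcome in round $t$ satisfies $xP\le V$ and $U-\mu P\ge s^\mu_t(\vv,\bb)$.
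\item The outcome of $\bb$ itself satisfies $U\le s^\mu_t(\vv,\bb)+\mu\min\{P,M/x\}$.
\end{enumerate}
\end{lemma}

We describe one copy of the learner and write $\mu_t$ for its multiplier. Let $\E_t$ denote expectation given rounds $1,\dots,t-1$, which determine $\mu_t$. A \emph{cell} is a pair $i=(j,p)\in[M]\times\mathcal P$, and we identify a bid with its $M$ cells $(j,b_j)$. Put
\[
\phi_t(\vv,i)=(v_j-(\alpha+\mu_t)p)^+\in[0,1],\qquad\chi_t(i)=\ind{p<d^t_j}.
\]
The loss of a bid is
\begin{equation}\label{eq:loss}
\ell_t(\vv,\bb)=M-s^{\mu_t}_t(\vv,\bb)=\sum_{i\in\bb}\big(1-\phi_t(\vv,i)+\phi_t(\vv,i)\chi_t(i)\big).
\end{equation}
Only the bits $\chi_t(i)$ are unknown, and they are common to all valuations.

Let $o_t(i)$ indicate that this copy records $\chi_t(i)$, let $q_t(i)=\E_t[o_t(i)]$, and let $\hat q_t(i)$ be an estimate of $q_t(i)$. These are specified below. Define $\hat\ell_t$ by replacing $\chi_t(i)$ in \eqref{eq:loss} with
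\[
\hat\chi_t(i)=\frac{\chi_t(i)\,o_t(i)}{\hat q_t(i)+\zeta}.
\]
For each $\vv$, let $w_1(\vv,\cdot)$ be uniform on $\mathcal B_\vv$, and let
\begin{equation}\label{eq:share}
w_{t+1}(\vv,\bb)=\Big(1-\frac1T\Big)\frac{w_t(\vv,\bb)e^{-\nu\hat\ell_t(\vv,\bb)}}{\sum_{\bb'}w_t(\vv,\bb')e^{-\nu\hat\ell_t(\vv,\bb')}}+\frac1{T|\mathcal B_\vv|}.
\end{equation}
When selected, the copy proposes a sample from $w_t(\vv^t,\cdot)$ with probability $1-\delta$, and an exploratory \emph{probe} otherwise. The parameters are
\[
L=1+(S+1)(M\ln n+\ln T),\qquad\nu=\sqrt{L/(MAT)},\qquad\zeta=\sqrt{M/(AT)},
\]
where $A$ and $\delta$ depend on the feedback.

\textbf{Full Information.} Take $\delta=0$, $A=M$ and $o_t(i)=\hat q_t(i)=1$.

\textbf{Bandit Feedback, Known Distribution.} Take $\delta=0$, $A=2Mn$ and $\hat q_t=q_t$. When selected, the copy records the cells $i$ of its proposal with $\phi_t(\vv^t,i)>0$. Clipping leaves these cells unchanged, so the allocation reveals their bits.

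\textbf{Bandit Feedback, Unknown Distribution.} Take $\delta=\min\{1,(n^2L/T)^{1/3}\}$ and $A=2Mn^2/\delta$. Call $(j,p)$ \emph{open} for $\vv$ in round $t$ if
\[
jp\le v_1+\dots+v_j\qquad\text{and}\qquad(\alpha+\mu_t)p\le v_j.
\]
A probe draws $p\in\mathcal P$ uniformly. It bids $p$ on the units $j$ for which $(j,p)$ is open for $\vv^t$, and zero on the rest. These units form a prefix, so the probe is NOB and is unchanged by clipping. The copy records only the open cells $(j,p)$ of its own probes. Hence
\[
q_t(i)=\frac\delta{2n}\psi_t(i),\qquad\psi_t(i)=\Pr_{\vv\sim\mathcal D}[i\text{ is open for }\vv\text{ in round }t].
\]
Set $\hat q_t(i)=\frac\delta{2n}\hat\psi_t(i)$. For $t\ge2$, $\hat\psi_t(i)$ is the same probability under the empirical distribution of $\vv^1,\dots,\vv^{t-1}$, plus $e_t=\sqrt{\ln(2MnT^2)/(2t-2)}$. Set $\hat\psi_1(i)=e_1=1$.

In these three settings, respectively, define
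\begin{equation}\label{eq:RT}
R_T=M\sqrt{LT},\qquad R_T=M\sqrt{nLT},\qquad R_T=M(n^2L)^{1/3}T^{2/3}.
\end{equation}

\begin{algorithm}[h]
\caption{Bidding with a Virtual Knapsack}\label{alg}
\begin{algorithmic}[1]
\Require $\kappa=\max\{2,C^*\}/(1-\eta)$, $Q_1=0$, and two copies of the primal learner.
\For{$t=1,\dots,T$}
\State Compute $\mu^1_t$, $\mu^2_t$ and $\sigma_t$ from \eqref{eq:K}--\eqref{eq:queue}.
\State Observe $\vv^t$ and draw $k_t\in\{1,2\}$ uniformly.
\State Obtain a proposal from copy $k_t$, clip it with multiplier $\mu_t^{k_t}$, and submit it.
\State Update the queue by \eqref{eq:queue} and both copies by \eqref{eq:share}.
\EndFor
\end{algorithmic}
\end{algorithm}

The index $k$ in Lemma~\ref{lem:pace} depends on the whole run. We therefore need to control the positive part of each copy's regret.

\begin{lemma}\label{lem:primal}
Fix policies $\pi_1,\dots,\pi_T$ with at most $S$ changes. For $k\in\{1,2\}$, let
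\[
\mathcal R_k=\sum_t\Big(s_t^{\mu^k_t}(\vv^t,\pi_t(\vv^t))-2\,\ind{k_t=k}\,(U_t-\mu^k_tP_t)\Big).
\]
Then $\E[\mathcal R_k^+]\lesssim R_T$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For all $\alpha\in[0,1]$ and $\rho\in(0,1)$, Algorithm~\ref{alg} submits only NOB bids, never exceeds the budget, and satisfies
\[
\frac{\OPT_S}{\max\{2,C^*\}}-\E[\ALG]\ \lesssim\ R_T+M\sqrt{\frac{T\ln(5T)}\rho}.
\]
It uses $\mathrm{poly}(M,1/\epsilon,T)$ arithmetic operations. Only the known-distribution variant also needs expectations over $\mathcal D$.
\end{theorem}

The loss is $o(T)$ whenever $S=o(T/\ln T)$. The constant $C^*$ is an input that depends only on $(\alpha,\rho)$. Any upper bound on it, such as $1+\ln\frac1{a\rho}$, may replace it in both the algorithm and the theorem.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $\alpha\in[0,1]$, $\rho\in(0,1)$ and $M\ge1$, and let every valuation be $(1,\dots,1)$. Suppose that $S\ge1$ and $0<\gamma<C^*$, or that $S=0$ and $0<\gamma<(1-\rho)C^*$. For every sufficiently small $\epsilon$ there is $c>0$ with the following property. For all large $T$, every budget-feasible algorithm has
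\[
\E[\ALG]\le\OPT_S/\gamma-cT
\]
on some sequence of competing bids. This holds even if it sees $d^t$ before bidding in round $t$.
\end{theorem}

\section{Second-Price Auctions}

The dual rule does not depend on the payment format. Consider single-item second-price auctions with real-valued bids, arbitrary values $v^t\in[0,1]$, arbitrary highest competing bids $d^t\ge0$, and ties resolved for the bidder. Let $\OPT_{\rm off}$ be the maximum of $\sum_{t\in I}(v^t-\alpha d^t)$ over sets $I\subseteq\{t:d^t\le v^t\}$ with $\sum_{t\in I}d^t\le B$. This is the utility of a clairvoyant NOB bidder. Here one bid is optimal for both multipliers, so neither learning nor the coin is needed.

\begin{theorem}\label{thm:spa}
Let $\alpha\in[0,1]$ and $\rho\in(0,1)$. Run \eqref{eq:dual}--\eqref{eq:queue} with $M=1$ and $\kappa=C^*/(1-\eta)$, and bid $v^t/x_t$. This deterministic algorithm respects the budget and has $\ALG\ge\OPT_{\rm off}/C^*-5\eta T$. No randomized algorithm achieves a smaller ratio with additive loss $o(T)$.
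\end{theorem}

\section{Conclusion}

For small budgets, the ratio $1/\rho$ is necessary only when the cost of capital is extremely close to one. For any fixed $\alpha<1$ the optimal ratio is logarithmic in $1/\rho$, and neither additional units nor bandit feedback increases it.

Some cases remain open for PAB auctions. When $C^*<2$, which requires $\rho>1/7$, our bounds for $S\ge1$ give only $C^*\le\CR_S\le2$. For $S=0$ a factor $1-\rho$ separates the bounds. A fixed coarse bid grid may also allow a smaller ratio, since our lower bound takes $\epsilon$ small. Finally, our algorithm is tuned to the worst case and does not promise vanishing regret against stochastic competing bids.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:size}}

Each term of a chain adds at most one to $G$ and at least one to $D$, so $C^*\le1/\rho$.

If $\alpha=1$, fix an integer $m\ge1/\rho$ and consider the chain $(z^m,z^{m-1},\dots,z)$. Its gain and duration both tend to $m$ as $z\downarrow0$. Mixing it with the empty chain gives $C^*=1/\rho$.

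Now let $\alpha<1$. The chain $(a)$ gives $C^*\ge1$, and Example~\ref{ex} gives $C^*\ge2$ for $\rho\le1/7$. Since $1-1/z\le\ln z\le z-1$, every nonempty chain has
\[
G(\rr)\le1+\ln\frac{r_m}{r_1}\le1+\ln\frac{D(\rr)}a\le\ln\frac1{a\rho}+\rho D(\rr).
\]
The final bound also holds for the empty chain. Taking expectations proves the upper bound.

For the lower bound, let $H=1/\rho\ge7$, $u=\ln(1/a)$, $m=\lfloor H/4\rfloor\ge H/8$ and $k=\lfloor\sqrt{H/6}\rfloor\ge1$. Take the terms $a^{1-i/m}$ for $i=0,\dots,m-1$, followed by $k^2/j^2$ for $j=k,\dots,1$. This chain has duration at most $2m+3k^2\le H$. Its gain is
\[
m(1-e^{-u/m})+\sum_{j=1}^k\Big(\frac2j-\frac1{j^2}\Big)\ \ge\ m(1-e^{-u/m})+\ln H-\frac72,
\]
because the sum is at least $2\ln(k+1)-\pi^2/6\ge\ln(H/6)-\pi^2/6$.

The first term is at least $u-u^2/(2m)\ge u-4\rho u^2$, which proves the lower bound. It is also at least $\frac12\min\{m,u\}$. Together with $C^*\ge1$, this gives the stated order for $\rho\le1/7$. For $\rho>1/7$ both sides lie in $[1,7]$. \qed

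\subsection{Proof of Lemma~\ref{lem:knap}}

Define step functions $h_t$ on $[0,B)$, starting from $h_0=0$. At step $t$, choose a finite union of intervals of measure $\min\{g_t,B\}$ on which $h_{t-1}$ takes its smallest values. Set $h_t=\max\{h_{t-1},r_t\}$ there and $h_t=h_{t-1}$ elsewhere.

By induction, for every $z\ge0$ the set $\{h_t>z\}$ has measure $\min\{B,\sum_{s\le t:\,r_s>z}g_s\}$. Thus $h_t$ lists the densities in the greedy packing, and $\int h_t=K_t$.

For $\omega\in[0,B)$, the successive distinct positive values of $h_t(\omega)$ form a chain $\rr(\omega)$. Only finitely many chains occur. Step $t$ appends $r_t$ to the chains on a set of measure at most $g_t$, and raises the gain of each by $(h_t(\omega)-h_{t-1}(\omega))/r_t$. Therefore
\[
\int_0^BG(\rr(\omega))\,d\omega=\sum_{t:\,g_t>0}\frac{K_t-K_{t-1}}{r_t},\qquad
\int_0^BD(\rr(\omega))\,d\omega\le\sum_tg_t(r_t+\alpha)\le\frac B\rho.
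\]
Apply the definition of $C^*$ to $\rr(\omega)$ with $\omega$ uniform. \qed

\subsection{Proof of Lemma~\ref{lem:pace}}

Since $\kappa\ge1$, we have $0\le\sigma_t\le g_t\le M/x_t$. So $\Delta_t=Q_{t+1}-Q_t$ satisfies $|\Delta_t|\le1/x_t\le1$. The queue can decrease only when $Q_t\ge1$, so it stays nonnegative. We also have $e^{\eta Q_t}=1+\lambda_t\le2x_t$.

\textbf{Budget.} Using $e^z-1\le2z$ on $[0,1]$,
\[
e^{\eta Q_{t+1}}-e^{\eta Q_t}\le2x_t(e^{\eta/x_t}-1)\le4\eta.
\]
Hence $Q_{T+1}\le\ln(5T)/\eta=\eta\rho T$. Lemma~\ref{lem:knap} applies, because $g_t>0$ implies $r_t\ge\lambda_t>0$ and $\sum_tg_tx_t\le MT=B/\rho$. It follows that
\[
\sum_tP_t=\sum_t\sigma_t+MQ_{T+1}\le C^*B/\kappa+\eta B\le B.
\]

\textbf{Spending follows the target.} Write $\mu^k_t=f_k(Q_t)$, where $f_1(z)=e^{\eta z}-1$ and $f_2=\max\{f_1,a\}$. On $[0,Q_t+1]$, both functions are nonnegative and have Lipschitz constant at most $\eta e^{\eta(Q_t+1)}\le4\eta x_t$. Thus
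\[
\int_{Q_t}^{Q_{t+1}}f_k(z)\,dz\le\mu^k_t\Delta_t+2\eta x_t\Delta_t^2\le\mu^k_t\Delta_t+2\eta.
\]
The left sides sum to $\int_0^{Q_{T+1}}f_k\ge0$. So for both values of $k$,
\begin{equation}\label{eq:track}
\sum_t\mu^k_tP_t\ge\sum_t\mu^k_t\sigma_t-2\eta MT.
\end{equation}

\textbf{The target covers $y$.} By \eqref{eq:track}, it suffices to find $k$ with
\begin{equation}\label{eq:cover}
\kappa\sum_t\mu^k_t\sigma_t\ge\sum_t\mu^k_ty_t-2\eta MT.
\end{equation}
Call round $t$ \emph{idle} if $Q_t<1$. In an idle round, $\lambda_t\le2\eta$, $r_t\le a+2\eta$ and $y_t\le M$. In every other round, $y_t\le g_t$.

If $\sum_tg_t\le B$, every virtual item fits, so $\kappa\sigma_t=g_t$ for all $t$. Then \eqref{eq:cover} holds with $k=1$.

If $\sum_tg_t>B$, let $Y=\sum_{t\text{ idle}}y_t$. Pack an amount $y_t$ of each non-idle item. Since $\sum_ty_t\le B<\sum_tg_t$, at least $Y$ capacity and at least $Y$ unpacked mass remain. All of that mass has density at least $a$. Therefore
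\[
\kappa\sum_tr_t\sigma_t=K_T\ge\sum_{t\text{ not idle}}r_ty_t+aY\ge\sum_tr_ty_t-2\eta MT,
\]
which is \eqref{eq:cover} with $k=2$. \qed

\subsection{Proof of Lemma~\ref{lem:clip}}

(1) The clipped bid is nonincreasing because $\bb$ and $\vv$ are. It is NOB because $\bb^\mu\le\bb$. NOB gives $P\le V$, and clipping gives $(\alpha+\mu)P\le V$. Each unit won contributes $v_j-(\alpha+\mu)b^\mu_j\ge0$ to $U-\mu P$. A unit that contributes positively to $s^\mu_t(\vv,\bb)$ has $b^\mu_j=b_j$, so it contributes the same amount to $U-\mu P$.

(2) If $\alpha+\mu=0$, then $U=s^\mu_t(\vv,\bb)$. Otherwise, let $J$ be the set of units won by $\bb$, and put $y=\sum_{j\in J}\min\{b_j,v_j/(\alpha+\mu)\}$. Then $s^\mu_t(\vv,\bb)=V-(\alpha+\mu)y$. Also $y\le P\le M$ and $(\alpha+\mu)y\le M$, so $y\le\min\{P,M/x\}$. Finally, $U\le V-\alpha y=s^\mu_t(\vv,\bb)+\mu y$. \qed

\subsection{Proof of Lemma~\ref{lem:primal}}

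Fix a copy $k$. Below, $\E_\vv$ averages over a fresh $\vv\sim\mathcal D$ with the run held fixed, and $\ell_t(\vv,w_t)$ is the mean loss under $w_t(\vv,\cdot)$.

\textbf{Estimated probabilities.} In the unknown-distribution setting, we may assume
\begin{equation}\label{eq:dkw}
\psi_t(i)\le\hat\psi_t(i)\le\psi_t(i)+2e_t\quad\text{for all }t,i.
\end{equation}
To see this, let $Y_{j,p}(\vv)$ equal $v_j$ if $jp\le v_1+\dots+v_j$, and $-1$ otherwise. The cell $(j,p)$ is open exactly when $Y_{j,p}(\vv)\ge(\alpha+\mu_t)p$. The empirical distribution function of $N$ independent samples has uniform error above $z$ with probability at most $2e^{-2Nz^2}$ \citep{Mas90}. A union bound over cells and rounds gives \eqref{eq:dkw}, for all multipliers at once, with probability at least $1-1/T$.

We analyze the process in which each $\hat\psi_t(i)$ is projected onto the interval in \eqref{eq:dkw}. It agrees with the real process on this event. Since $\mathcal R_k\le MT$, the change affects $\E[\mathcal R_k^+]$ by at most $M$. Now $\hat q_t\ge q_t$ in all three settings.

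\textbf{Second moments.} Define the following quantities, which are determined before round $t$:
\[
\beta_t(i)=\E_\vv\Big[\phi_t(\vv,i)\sum_{\bb\ni i}w_t(\vv,\bb)\Big],\qquad
\beta^*_t(i)=\E_\vv\big[\phi_t(\vv,i)\ind{i\in\pi_t(\vv)}\big].
\]
Each sums over $i$ to at most $M$. We claim that
\begin{equation}\label{eq:A}
\sum_{i:\,\beta_t(i)>0}\beta_t(i)/q_t(i)\le A.
\end{equation}
With full information, $q_t=1$. With a known distribution, $q_t(i)\ge\beta_t(i)/2$. With an unknown distribution, any cell of an NOB bid with $\phi_t(\vv,i)>0$ is open, so $\beta_t(i)\le\psi_t(i)$. There are $Mn$ cells, so \eqref{eq:A} holds in each case. Consequently $W_t=\sum_i\beta_t(i)\hat\chi_t(i)^2$ satisfies $\E_t[W_t]\le A$.

\textbf{Decomposition.} The $t$-th summand $X_t$ of $\mathcal R_k$ has $|X_t|\le2M$. By Lemma~\ref{lem:clip}(1) and the fairness of the coin,
\[
\E_t[X_t]\le\E_\vv[\ell_t(\vv,w_t)-\ell_t(\vv,\pi_t(\vv))]+\delta M.
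\]
The martingale $\sum_t(X_t-\E_t[X_t])$ has expected absolute value at most $2M\sqrt T$. Hence
\[
\E[\mathcal R_k^+]\le2M\sqrt T+\delta MT+\E[I_1^++I_2^++I_3^+],
\]
where
\begin{gather*}
I_1=\sum_t\E_\vv[\hat\ell_t(\vv,w_t)-\hat\ell_t(\vv,\pi_t(\vv))],\\
I_2=\sum_{t,i}\beta_t(i)(\chi_t(i)-\hat\chi_t(i)),\qquad
I_3=\sum_{t,i}\beta^*_t(i)(\hat\chi_t(i)-\chi_t(i)).
\end{gather*}

\textbf{The term $I_1$.} For fixed $\vv$, update \eqref{eq:share} is exponential weights over bid sequences. Its prior starts uniformly and resamples uniformly with probability $1/T$ in each round. Since $|\mathcal B_\vv|\le n^M$, the sequence $(\pi_t(\vv))_t$ has prior mass at least $e^{-L}$. Comparing the total weight with the weight of this sequence gives
\[
-L-\nu\sum_t\hat\ell_t(\vv,\pi_t(\vv))\le\sum_t\ln\sum_\bb w_t(\vv,\bb)e^{-\nu\hat\ell_t(\vv,\bb)}.
\]
Apply $e^{-z}\le1-z+z^2/2$ for $z\ge0$, then $\ln z\le z-1$. By Cauchy--Schwarz,
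\[
\hat\ell_t(\vv,\bb)^2\le2M^2+2M\sum_{i\in\bb}\phi_t(\vv,i)\hat\chi_t(i)^2.
\]
Averaging over $\vv$ yields $I_1\le L/\nu+\nu\sum_t(M^2+MW_t)$ surely. As $A\ge M$, we get $\E[I_1^+]\le L/\nu+2\nu MAT$.

\textbf{The term $I_2$.} The conditional mean of its round-$t$ term is at most
\[
\sum_{i:\,\beta_t(i)>0}\beta_t(i)\,\frac{\hat q_t(i)-q_t(i)+\zeta}{q_t(i)}\le\zeta A+2Mne_t.
\]
Here we used \eqref{eq:dkw}, \eqref{eq:A} and $\beta_t\le\psi_t$. The term with $e_t$ is present only when $\mathcal D$ is unknown. The conditional variance is at most $\E_t[(\sum_i\beta_t(i)\hat\chi_t(i))^2]\le M\E_t[W_t]\le MA$. Thus
\[
\E[I_2^+]\le\zeta AT+\sqrt{MAT}+2Mn\sum_te_t.
\]
When the last term is present, it is $\lesssim Mn\sqrt{LT}\le\sqrt{LMAT}$.

\textbf{The term $I_3$.} This step follows \citet{Neu15}. From $e^{z/(1+z)}\le1+z$ for $z\ge0$ and $\hat q_t\ge q_t$, we get $\E_t[e^{\zeta\hat\chi_t(i)}]\le1+\zeta\chi_t(i)$. The weights $\beta^*_t(i)/M$ sum to at most one, so convexity gives
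\[
\E_t\exp\Big(\frac\zeta M\sum_i\beta^*_t(i)\hat\chi_t(i)\Big)\le1+\frac\zeta M\sum_i\beta^*_t(i)\chi_t(i)\le\exp\Big(\frac\zeta M\sum_i\beta^*_t(i)\chi_t(i)\Big).
\]
Therefore $\E[e^{\zeta I_3/M}]\le1$, and so $\E[I_3^+]\le M/\zeta$.

With the stated $\nu$ and $\zeta$, these bounds sum to $\E[\mathcal R_k^+]\lesssim\sqrt{LMAT}+\delta MT$. Substituting $A$ and $\delta$ gives \eqref{eq:RT} when $\delta<1$. If $\delta=1$, then $R_T\ge MT\ge\mathcal R_k$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Whichever copy bids, Lemma~\ref{lem:clip}(1) shows that the bid is NOB and that $x_tP_t\le V_t\le M$. So Lemma~\ref{lem:pace} applies and the budget is respected. Moreover, for both values of $k$ and in every round,
\begin{equation}\label{eq:nonneg}
U_t-\mu^k_tP_t\ge V_t-x_tP_t\ge0.
\end{equation}

\textbf{Regret Analysis.} Fix a sequence $(\pi_t)$ that is feasible for $\OPT_S$. Let $U^*_t$ and $P^*_t$ be its utility and payment on the realized valuation $\vv^t$, and put $s^k_t=s_t^{\mu^k_t}(\vv^t,\pi_t(\vv^t))\ge0$. Define
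\[
Z=\sum_tP^*_t,\qquad\theta=\frac{B}{\max\{B,Z\}},\qquad y_t=\theta\min\{P^*_t,M/x_t\}.
\]
Lemma~\ref{lem:clip}(2) gives $\theta U^*_t\le s^k_t+\mu^k_ty_t$ for both $k$. Let $k$ be the index that Lemma~\ref{lem:pace}(2) provides for $y$. By \eqref{eq:nonneg} and $\kappa\ge2$,
\begin{align*}
\ALG&=\sum_t(U_t-\mu^k_tP_t)+\sum_t\mu^k_tP_t\\
&\ge\frac12\Big(\sum_ts^k_t-\mathcal R_k\Big)+\frac1\kappa\sum_t\mu^k_ty_t-4\eta MT\\
&\ge\frac\theta\kappa\sum_tU^*_t-\frac{\mathcal R_1^++\mathcal R_2^+}2-4\eta MT.
\end{align*}
The payments $P^*_t\in[0,M]$ are independent and $\E[Z]\le B$, so $\mathrm{Var}(Z)\le MB$. Hence
\[
\E[1-\theta]\le\E[(Z-B)^+]/B\le\sqrt{M/B}\le\eta.
\]
Since $0\le\sum_tU^*_t\le MT$, taking expectations gives
\[
\E[\ALG]\ge\frac{\E[\sum_tU^*_t]}{\max\{2,C^*\}}-6\eta MT-\frac{\E[\mathcal R_1^++\mathcal R_2^+]}2.
\]
Apply Lemma~\ref{lem:primal} and take the supremum over $(\pi_t)$.

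\textbf{Space and Time Complexity.} The values $K_t$ are computed greedily. Each copy stores its past $\mu_\tau$ and $\hat\chi_\tau$, and reconstructs $w_t(\vv,\cdot)$ only for the valuation it needs.

For $s\le t$, consider the distribution on $\mathcal B_\vv$ proportional to $\exp(-\nu\sum_{\tau=s}^{t-1}\hat\ell_\tau(\vv,\bb))$, and let $Z_{s,t}$ be its normalizer. By induction, $w_t(\vv,\cdot)$ is a mixture of these $t$ distributions. Indeed, update \eqref{eq:share} multiplies the weight of component $s$ by $Z_{s,t+1}/Z_{s,t}$, rescales the total to $1-1/T$, and adds a new uniform component.

The bids in $\mathcal B_\vv$ are the source-to-sink paths of a DAG with nodes $(j,b_j,b_1+\dots+b_j)$ and $O(M^2/\epsilon^3)$ edges \citep[Theorem 3.1]{GS26}. Our losses are sums over cells, and hence over edges. One backward pass over the DAG therefore computes a normalizer and allows exact sampling. At most $O(t^2)$ passes are needed in round $t$. \qed

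\subsection{Proof of Theorem~\ref{thm:lower}}

We first reduce a random chain to two interlaced chains. We use the following consequence of the AM--GM inequality, applied to the ratios $r_{i-1}/r_i$ and to the terms $r_i$.
\begin{itemize}
\item[$(*)$] A termwise weighted geometric mean of chains of equal length is a chain. Its gain is at least their weighted mean gain, and its duration is at most their weighted mean duration.
\end{itemize}

\begin{lemma}\label{lem:two}
Let $H>0$ and $0<\gamma<C(H)$.
\begin{enumerate}
\item There are $f\in(0,1]$ and chains $\rr',\rr''$ with $r'_1\le r''_1\le r'_2\le\dots\le r''_m\le r'_{m+1}$ such that
\[
fG(\rr')+(1-f)G(\rr'')>\gamma,\qquad fD(\rr')+(1-f)D(\rr'')<H.
\]
\item There is a single chain with $G(\rr)>\gamma$ and $D(\rr)<H+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take a feasible random chain with mean gain above $\gamma$. Move a little probability to the empty chain so that all probabilities become rational. This gives a list of $N$ chains with average gain above $\gamma$ and average duration below $H$.

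Pool their terms and sort them as $z_1\le\dots\le z_k$. Set $z_i=0$ for $i\le0$. The total gain is $k-\sum_i\mathrm{pred}(i)/z_i$, where $\mathrm{pred}(i)$ is the term before $z_i$ in its own chain, or zero. The predecessors can be assigned distinct positions in the list $z_{1-N},\dots,z_k$, so the $i$-th smallest is at least $z_{i-N}$. Since $1/z_i$ is nonincreasing, the rearrangement inequality gives
\[
\sum_i\mathrm{pred}(i)/z_i\ge\sum_iz_{i-N}/z_i.
\]
Thus dealing the sorted terms cyclically into $N$ chains preserves the total duration and does not reduce the total gain.

Write $k=mN+j$ with $1\le j\le N$. The first $j$ new chains have $m+1$ terms and the rest have $m$. Let $\rr'$ and $\rr''$ be the geometric means of the two groups, and let $f=j/N$. These chains interlace, and $(*)$ gives both inequalities. If $j=N$, take $\rr''=(r'_1,\dots,r'_m)$.

(2) Prepend to $\rr''$ a positive term $z\in[a,r'_1]$ with $(1-f)(z+\alpha)\le1$. We can take $z=a$ if $\alpha<1$, and any small enough $z$ if $\alpha=1$. This does not reduce the gain, and it adds at most one to the mean duration. The two chains now have equal length, so $(*)$ applies with weights $f$ and $1-f$.
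\end{proof}

\textbf{The instances.} If $S\ge1$, apply part (1) with $H=1/\rho$. Let $z_1\le\dots\le z_k$ be the interlaced sequence. Give its terms weights $f_i$ alternating between $f$ and $1-f$, and set $h=2$.

If $S=0$, concavity gives $C(1/\rho-1)\ge(1-\rho)C^*>\gamma$. Apply part (2) with $H=1/\rho-1$. Let $z_1\le\dots\le z_k$ be the resulting chain, and set $f_i=1$ and $h=1$.

In both cases, with $z_i=0$ for $i\le0$,
\begin{equation}\label{eq:inst}
\Gamma:=\sum_{i=1}^kf_i\Big(1-\frac{z_{i-h}}{z_i}\Big)>\gamma,\qquad\sum_{i=1}^kf_i(z_i+\alpha)<\frac1\rho.
\end{equation}
These inequalities are strict. So for every small enough $\epsilon$, we can increase $z_1,\dots,z_k$ slightly, preserving \eqref{eq:inst}, to make the prices $p_i=1/(z_i+\alpha)\le1$ strictly decreasing elements of $\mathcal P$.

Phase $i$ consists of $\lfloor f_i\rho T/p_i\rfloor$ rounds in which all $M$ thresholds equal $p_i$. By \eqref{eq:inst}, the phases fit into $T$ rounds. Instance $\mathcal I_\ell$ runs phases $1,\dots,\ell$ and then sets all thresholds to $\infty$.

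\textbf{The benchmark.} On $\mathcal I_\ell$, if $h=1$ or $\ell=1$, bid $p_\ell$ on all units throughout. Otherwise, bid $p_{\ell-1}$ until the end of phase $\ell-1$, and $p_\ell$ afterward. These bids are NOB. They win exactly in the last $\min\{h,\ell\}$ phases and cost at most $B$. Hence
\[
\OPT_S(\mathcal I_\ell)\ge B\Lambda_\ell-2M,\qquad\Lambda_\ell=\sum_{i=\max\{1,\ell-h+1\}}^{\ell}f_iz_i.
\]
With $\Lambda_0=0$, we have $\Lambda_\ell-\Lambda_{\ell-1}=f_\ell(z_\ell-z_{\ell-h})$.

\textbf{The algorithm.} Let $c_i$ be its expected payment in phase $i$ of $\mathcal I_k$, so that $\sum_ic_i\le B$. Its expected payment in that phase is the same on every $\mathcal I_\ell$ with $\ell\ge i$, because these instances agree through phase $i$. A unit won with a bid $b\ge p_i$ yields utility $1-\alpha b\le z_ib$. Therefore $\E[\ALG(\mathcal I_\ell)]\le\sum_{i\le\ell}z_ic_i$.

Let $\omega_\ell=1/z_\ell-1/z_{\ell+1}>0$, where $1/z_{k+1}=0$. These weights sum to $1/z_1$. Summation by parts gives $\sum_\ell\omega_\ell\Lambda_\ell=\Gamma$ and $\sum_\ell\omega_\ell\sum_{i\le\ell}z_ic_i=\sum_ic_i$. Thus
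\[
\sum_\ell\omega_\ell\Big(\frac{\OPT_S(\mathcal I_\ell)}\gamma-\E[\ALG(\mathcal I_\ell)]\Big)\ge B\Big(\frac\Gamma\gamma-1\Big)-\frac{2M}{\gamma z_1}.
\]
On some instance, the shortfall is therefore at least $z_1\rho MT(\Gamma/\gamma-1)-2M/\gamma$, which is linear in $T$. \qed

\subsection{Proof of Theorem~\ref{thm:spa}}

The bid $v^t/x_t\le v^t$ wins exactly when $x_td^t\le v^t$. So $P_t\le1/x_t$, and Lemma~\ref{lem:pace} applies. For both values of $k$,
\[
U_t-\mu^k_tP_t=s^k_t:=\big(v^t-(\alpha+\mu^k_t)d^t\big)^+\ind{d^t\le v^t}.
\]
Indeed, $x_t=\alpha+\mu^k_t$ if $\alpha+\mu^k_t\ge1$, and $x_t=1$ otherwise.

Let $I$ attain $\OPT_{\rm off}$, and put $y_t=\min\{d^t,1/x_t\}\ind{t\in I}$. The calculation in Lemma~\ref{lem:clip}(2), with payment $d^t$, gives $v^t-\alpha d^t\le s^k_t+\mu^k_ty_t$ for $t\in I$. For the index $k$ of Lemma~\ref{lem:pace}(2),
\[
\ALG\ge\sum_ts^k_t+\frac1\kappa\sum_t\mu^k_ty_t-4\eta T\ge\frac{\OPT_{\rm off}}\kappa-4\eta T\ge\frac{\OPT_{\rm off}}{C^*}-5\eta T.
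\]

For the lower bound, use the instances of Theorem~\ref{thm:lower} with $M=1$ and $h=2$, replacing $\infty$ by any price above one. A win in phase $i$ costs $p_i$ and yields $z_ip_i$, and an NOB bidder wins nothing after the last phase. The benchmark's purchases are feasible for $\OPT_{\rm off}$. The same proof therefore rules out every ratio $\gamma<C^*$. \qed

\end{document}
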